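# Graph learning under unknown missing mechanisms: An exact convex relaxation and the critical missing ratios

Claude

*Autonomous unpublished manuscript*

**Keywords:** Graph learning; Incomplete data; Missing at random; Semidefinite programming; Sample complexity

**ABSTRACT**

Graphs are often inferred from smooth signals whose entries have been removed by an unknown rule that may depend on the data. We determine how much data can be lost in this way. Consider Gaussian smooth signals on $d$ nodes, with each entry missing with probability at most $\delta$. The critical value of $\delta$ for learning all graphs from polynomially many signals is $1/2$ for data missing completely at random, $1/4$ for data missing at random (MAR), and $0$ for unrestricted mechanisms. Our main results concern MAR, where the likelihood is nonconvex. For every $\delta<1/4$, a semidefinite program without tuning parameters finds the statistically correct fixed point of the expectation maximization algorithm exactly. Its error has the complete-data order $d^2/T$ for $T$ signals, on every connected graph and under every MAR mechanism. No bound on degrees, weights or condition number is needed, and no signal has to be complete. Conversely, at $\delta=1/4+o(1)$, a single MAR mechanism makes two well-separated graphs indistinguishable from $\exp(d^{\Omega(1)})$ signals.

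## 1. Introduction

Graph learning (GL) seeks the network that explains a collection of signals [1]. A standard model takes the signals to be Gaussian with the graph Laplacian as precision matrix, so that strongly connected nodes carry similar values [2,3]. Since entries are often lost in practice, several methods estimate the graph and the missing values together [4–6].

Zhang and Wang [7] placed this task within Rubin's classification [8]: data are missing completely at random (MCAR), missing at random (MAR), or missing not at random (MNAR). They derived batch and online expectation maximization (EM) [9] algorithms for the first two classes and tested them on all three. They left open the conditions under which the graph and the missing signals are identified.

Existing theory does not settle this question. Finite-sample guarantees for Laplacians are known for complete signals [10,11]. Under MCAR, second moments can be estimated from jointly observed pairs [12,13]. Under MAR these estimates are biased, and the likelihood that corrects them can have several modes [14]. The EM guarantees of [15] require a good initial point, and the consistency theory of [16] is asymptotic in fixed dimension. The recent rates of [17] allow general MAR, but they assume that a near-global likelihood maximizer is available. They also degrade with the probability of a completely observed signal, which is $(1-\delta)^d$ even for independent erasures. The efficient algorithms of [18] require a known mechanism of a special form. For MNAR contamination, strong lower bounds appear in [19–21], but their mechanisms depend on the hidden values, which MAR forbids.

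We answer the question for the zero-mean smooth signal model, with three contributions.

- We relax the EM fixed-point equations to a semidefinite program (SDP) of polynomial size. Under a deterministic condition that can be checked from the data, the relaxation is exact (Theorem 1).
- For every connected graph and every MAR mechanism with missing ratio below $1/4$, this condition holds with high probability. The SDP then recovers the graph, and the optimal reconstruction of the missing entries, with error $O(d^2/T)$. On bounded-degree graphs with comparable weights, the error is $O(d\ln d/T)$ (Theorem 2).
- Above $1/4$, no estimator succeeds with polynomially many signals, even if it knows the mechanism (Theorem 3). The corresponding critical ratios for MCAR and MNAR are $1/2$ and $0$ (Corollary 1).

Several tools are borrowed. Bounding the symmetrized Stein loss through optimality conditions comes from [11,22]. Turning an identifiability proof into an SDP is the principle of sum-of-squares estimation [23], and exact relaxations of other likelihood problems are known [24]. Lemma 1 uses the Dirichlet principle for electrical networks [25]. To our knowledge, the relaxation and both sides of the threshold $1/4$ are new. The MCAR and MNAR cases adapt known arguments.

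Section 2 gives background. Section 3 develops the estimator, Section 4 proves the lower bounds, and Section 5 concludes.

**Notations:** The $i$th entry of $x$ is $x[i]$, and $\mathbf e_i$ is the $i$th coordinate vector. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\preceq$ for the positive semidefinite (PSD) order. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$. The blocks of a $2\times2$ block matrix are $A^{11},A^{12},A^{21},A^{22}$. Total variation distance is TV. The letter $c$ denotes a positive absolute constant whose value may change.

## 2. GSP background

We use the Laplacian model of graph signal processing (GSP). Let $d\ge3$, $r=d-1$, and $\mathbb H=\{x\in\mathbb R^d:\mathbf 1^\top x=0\}$. For a pair $e=\{i,j\}$, put $b_e=\mathbf e_i-\mathbf e_j$. Laplacians form the cone

$$\mathcal L=\Big\{L=\sum_e w_eb_eb_e^\top:\ w_e\ge0\Big\}.$$

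We regard matrices as operators on $\mathbb H$, with identity $I$. A connected $L$ is then positive definite, and $L^{-1}$ is its usual pseudoinverse. Smooth signals follow $\mathcal N(0,L^{-1})$ [2].

Errors are measured by the symmetrized Stein loss

$$J(L',L)=\langle L',L^{-1}\rangle+\langle L,L'^{-1}\rangle-2r. \tag{1}$$

This is twice the sum of the two Kullback–Leibler divergences between the signal laws. By Pinsker's inequality, their TV distance is at most $\sqrt{J/8}$. Let $\|\Delta\|_L=\|L^{-1/2}\Delta L^{-1/2}\|_{\rm F}$. If $\Delta=L'-L$ and $\|\Delta\|_L\le\alpha<1$, diagonalization gives

$$(1-\alpha)L\preceq L'\preceq(1+\alpha)L,\qquad \frac{\|\Delta\|_L^2}{1+\alpha}\le J(L',L)\le\frac{\|\Delta\|_L^2}{1-\alpha}. \tag{2}$$

With weighted degrees $D_i=\sum_jw_{ij}$ and effective resistances $R_e=b_e^\top L^{-1}b_e$, define

$$s(L)=\sum_{\{i,j\}:\,w_{ij}>0}D_iD_jR_{ij}^2 .$$

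Cauchy–Schwarz gives $D_iR_{ij}\ge1$, so $s(L)\ge r$. Since also $R_e\le1/w_e$, we have $s(L)=O(d)$ whenever each node has boundedly many neighbors and adjacent edges have comparable weights. This includes ill-conditioned graphs such as paths and grids.

## 3. Graph learning below the critical ratio

### 3.1. Model formulation

Let $X=[x_1,\dots,x_T]$ be the complete data, and let $M_t$ be the set of nodes missing from $x_t$. We observe the mask $M=(M_1,\dots,M_T)$ and the remaining entries $X_o$. The mechanism is the conditional law $p(M\mid X)$. It is MCAR if it does not depend on $X$. It is MAR if, for each $M$, it depends only on the entries that $M$ reveals. We use MNAR for the unrestricted class.

**Assumption 1.** The signals are independent with law $\mathcal N(0,L_*^{-1})$, where $L_*\in\mathcal L$ is connected.

**Assumption 2.** The mechanism is MAR.

**Assumption 3.** The missing ratio is at most $\delta$, in the sense that $\Pr(i\in M_t\mid X,M_1,\dots,M_{t-1})\le\delta$ for all $i,t$.

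**Remark 1.** Neither the mechanism nor $\delta$ is known to the estimator. Losses at different nodes may be arbitrarily dependent, and $M_t$ may depend on observed entries of other signals.

Let $P_t$ be the orthogonal projector onto $\mathbb H_t=\{x\in\mathbb H:x[i]=0\text{ for }i\notin M_t\}$, and let $h_t=\dim\mathbb H_t$. Because signals sum to zero, observing $x_t$ outside $M_t$ is equivalent to observing $o_t=(I-P_t)x_t$. For a connected candidate $L$, the E step computes the conditional covariance, mean and second moment

$$C_t=(P_tLP_t)^\dagger,\qquad \xi_t=(I-C_tL)o_t,\qquad \Xi_t=\xi_t\xi_t^\top+C_t,$$

where $\dagger$ is the pseudoinverse. They satisfy

$$P_tC_t=C_t,\qquad C_tLP_t=P_t,\qquad C_tLC_t=C_t,\qquad P_tL\xi_t=0. \tag{3}$$

Up to scaling and an additive constant, the negative observed-data log-likelihood is

$$\ell(L)=\frac1T\sum_t\Big[\min_{x\in o_t+\mathbb H_t}x^\top Lx+\ln\det\big(P_tLP_t|_{\mathbb H_t}\big)\Big]-\ln\det L .$$

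The minimum is attained at $\xi_t$. Hence $\nabla\ell(L)=Q(L)-L^{-1}$, where $Q(L)=\frac1T\sum_t\Xi_t$. We call a connected $L$ *stationary* if

$$b_e^\top\big(Q(L)-L^{-1}\big)b_e\ge0\ \text{ for all pairs }e,\qquad \langle L,Q(L)\rangle=r. \tag{4}$$

These are the first-order conditions for $\ell$ on $\mathcal L$. Equivalently, $L$ is a fixed point of EM with M step $\arg\min_{L'\in\mathcal L}\{\langle L',Q(L)\rangle-\ln\det L'\}$.

Finally, the *hidden energy ratio* $\rho(L)$ is the least $\rho$ such that

$$\frac1T\sum_{t:\,i\in M_t}\Xi_t\preceq\rho L^{-1}\quad\text{for every node }i. \tag{5}$$

It is computable from $L$ and the observed data.

### 3.2. Proposed semidefinite program

The equations above are nonlinear in $L$. The properties we need become linear if we keep the joint second moments of the signal $x$ and its current $Lx$. The variables are $L\in\mathcal L$, a symmetric $\Sigma$, and PSD operators $Y_t,Z_t$ ($t\le T$) and $G_i$ ($i\le d$) on $\mathbb H\oplus\mathbb H$. Put

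$$\Gamma=\begin{bmatrix}\Sigma&I\\ I&L\end{bmatrix},\qquad E_t=o_t^\top(L-Y_t^{22})o_t+h_t .$$

The intended values of these variables are as follows. For connected $L$, let

$$\Lambda_L(A)=\begin{bmatrix}I\\ L\end{bmatrix}A\begin{bmatrix}I&L\end{bmatrix},\qquad L_i=\sum_{e\ni i}w_eb_eb_e^\top .$$

The *lift* of $L$ is the point $\Sigma=L^{-1}$, $Y_t=\Lambda_L(C_t)$, $Z_t=\Lambda_L(\Xi_t)$, $G_i=\Lambda_L(L^{-1}L_iL^{-1})$. At the lift, $\Gamma=\Lambda_L(L^{-1})$.

#### 3.2.1. Lifted E step

For every $t$ we impose

$$(I-P_t)Y_t^{11}=(I-P_t)Y_t^{12}=0,\qquad Y_t^{12}P_t=P_t,\qquad Y_t^{22}P_t=LP_t, \tag{6}$$

$$(I-P_t)Z_t^{11}(I-P_t)=o_to_t^\top,\qquad Z_t^{12}P_t=P_t,\qquad Z_t^{22}P_t=LP_t. \tag{7}$$

The next constraints charge the uncertainty in each signal to its missing nodes and limit the hidden energy:

$$Y_t\preceq\sum_{i\in M_t}G_i\ \text{ for all }t,\qquad \sum_{i=1}^dG_i=2\Gamma, \tag{8}$$

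$$\frac1T\sum_{t:\,i\in M_t}Z_t\preceq\frac14\Gamma\ \text{ for all }i. \tag{9}$$

#### 3.2.2. Lifted M step

Stationarity is replaced by

$$b_e^\top\Big(\frac1T\sum_tZ_t^{11}-\Sigma\Big)b_e\ge0\ \text{ for all }e,\qquad \frac1T\sum_tE_t\le r. \tag{10}$$

All constraints are linear equations or linear matrix inequalities.

> **Algorithm 1.** Graph learning by the lifted EM equations
>
> **Input:** The mask $M$ and the observed entries $X_o$.
>
> 1. Find any feasible point of (6)–(10).
> 2. Return its component $L$ and the signals $\xi_1(L),\dots,\xi_T(L)$.

### 3.3. Exactness analysis

For symmetric operators on $\mathbb H\oplus\mathbb H$, define the symmetric bilinear form

$$A\diamond B=\operatorname{tr}(A^{11}B^{22})+\operatorname{tr}(A^{22}B^{11})-2\operatorname{tr}(A^{12}B^{12}).$$

If $A$ and $B$ are the outer squares of $(y,z)$ and $(y',z')$, then $A\diamond B=(y^\top z'-z^\top y')^2$. Therefore $A\diamond B\ge0$ for all PSD $A,B$. The next two lemmas are proved in Appendix A.

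**Lemma 1.** *The lift of any connected $L$ satisfies (6)–(8), has $E_t=\langle L,\Xi_t\rangle$, and satisfies (9) with $\rho(L)$ in place of $1/4$. If $L$ is stationary, its lift also satisfies (10).*

**Lemma 2.** *If two points, one marked by hats, satisfy (6)–(7), then*

$$\langle L,\hat Z_t^{11}\rangle+\langle\hat L,Z_t^{11}\rangle-E_t-\hat E_t=Y_t\diamond\hat Z_t+\hat Y_t\diamond Z_t-Y_t\diamond\hat Y_t. \tag{11}$$

**Theorem 1.** *For arbitrary data, suppose that $\hat L$ is stationary and $\rho(\hat L)<1/4$.*

*(i) The SDP is feasible, and every feasible point has $L=\hat L$. In particular, no other stationary point has $\rho\le1/4$.*

*(ii) Given a common upper bound $B\ge2$ on $\|\hat L\|$, $\|\hat L^{-1}\|$, all $\|o_t\|$ and $(1-4\rho(\hat L))^{-1}$, one can compute a connected $L'$ with $J(L',\hat L)\le\varepsilon$ in $\operatorname{poly}(d,T,\ln B,\ln(1/\varepsilon))$ arithmetic operations.*

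**Proof.** By Lemma 1, the lift of $\hat L$ is feasible. Mark it by hats and write $\hat\rho=\rho(\hat L)$. For any feasible point, set

$$\Phi=\Gamma\diamond\hat\Gamma=\langle L,\hat\Sigma\rangle+\langle\hat L,\Sigma\rangle-2r.$$

By (8), $\Gamma\succeq0$. This forces $L\succ0$ and $\Sigma\succeq L^{-1}$, so $\Phi\ge J(L,\hat L)\ge0$.

Both $L$ and $\hat L$ are nonnegative combinations of the matrices $b_eb_e^\top$. Thus (10), applied to both points, shows that the average over $t$ of the left side of (11) is at least $\Phi$. On the right side we drop $-Y_t\diamond\hat Y_t\le0$ and use (8), (9) and Lemma 1:

$$\begin{aligned}
\Phi&\le\frac1T\sum_t\sum_{i\in M_t}\big(G_i\diamond\hat Z_t+\hat G_i\diamond Z_t\big)\\
&\le\hat\rho\sum_iG_i\diamond\hat\Gamma+\frac14\sum_i\hat G_i\diamond\Gamma=\Big(2\hat\rho+\frac12\Big)\Phi .
\end{aligned} \tag{12}$$

Hence $\Phi=0$ and $L=\hat L$. Any stationary point with $\rho\le1/4$ has a feasible lift, which completes (i).

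For (ii), keep all equalities and relax every inequality, including $w_e\ge0$ and the PSD conditions, by $\zeta$ or $\zeta$ times the identity. The lift of $\hat L$ has norm at most $(dTB)^c$. Within the affine space defined by the equalities, the relaxed set contains a ball of radius $\zeta(dTB)^{-c}$ around this lift. The ellipsoid method [26] therefore finds a relaxed point in $\operatorname{poly}(d,T,\ln B,\ln(1/\zeta))$ operations.

In deriving (12), each inequality on the unknown point was paired with a PSD matrix or nonnegative scalar formed only from the hatted point, of norm at most $(dTB)^c$. The relaxed point thus satisfies $(1/2-2\hat\rho)\Phi\le\zeta(dTB)^c$. Add $\zeta$ to every weight to obtain $L'=L+d\zeta I\in\mathcal L$. Adding $d\zeta I$ to both diagonal blocks makes $\Gamma$ PSD, so $L'$ is connected and $J(L',\hat L)\le\Phi+d\zeta\operatorname{tr}\hat\Gamma$. Take $\zeta=\varepsilon(dTB)^{-c}$ with $c$ large. ∎

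### 3.4. Error analysis

It remains to find a stationary point near $L_*$ with $\rho<1/4$. Write $\rho_*=\rho(L_*)$ and $\|\cdot\|_*=\|\cdot\|_{L_*}$. For a confidence parameter $q\ge\ln d$, define

$$N=\min\{d(d+q),\ q\,s(L_*)\}.$$

Since $s(L_*)\ge r$, we have $N\ge(d+q)/2$. Appendix A proves the following lemmas.

**Lemma 3.** *Let $L\in\mathcal L$ and $\Delta=L-L_*$, with $\|\Delta\|_*\le\alpha\le1/10$. Put $J=J(L,L_*)$ and $v_t=\xi_t(L)-\xi_t(L_*)$. Then*

$$\frac1T\sum_tv_t^\top Lv_t\le2\rho_*J, \tag{13}$$

$$\langle\nabla\ell(L)-\nabla\ell(L_*),\Delta\rangle\ge\Big(1-\frac{4\rho_*}{1-\alpha}\Big)J, \tag{14}$$

$$\rho(L)\le(1+3\alpha)^2\rho_*. \tag{15}$$

**Lemma 4.** *Under Assumptions 1–3, if $T\ge d+q$, then with probability at least $1-3e^{-q}$,*

$$\rho_*\le\delta+c\sqrt{\frac{d+q}T},\qquad |\langle\nabla\ell(L_*),L-L_*\rangle|\le c\sqrt{\frac NT}\,\|L-L_*\|_*\ \text{ for all }L\in\mathcal L .$$

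**Theorem 2.** *There are absolute constants $c_1,c_2$ with the following property. Suppose that Assumptions 1–3 hold, $\gamma=1-4\delta>0$, and $T\ge c_1N/\gamma^4$. With probability at least $1-3e^{-q}$, Algorithm 1 has a unique output $\hat L$. It is a local maximizer of the likelihood, and $4\rho(\hat L)\le1-\gamma/8$. Moreover,*

$$\max\Big\{J(\hat L,L_*),\ \ \max_{i\ne j}\frac{(\hat w_{ij}-w_{ij})^2}{D_iD_j},\ \ \frac1T\sum_tv_t^\top L_*v_t\Big\}\le\frac{c_2N}{\gamma^2T}, \tag{16}$$

*where $w_{ij}$ and $D_i$ belong to $L_*$, and $v_t=\xi_t(\hat L)-\xi_t(L_*)$.*

**Proof.** Work on the event of Lemma 4, and let $\eta=c\sqrt{N/T}$ be the coefficient in its second bound. For large $c_1$, we have $4\rho_*\le1-\gamma/2$ and $\eta<\gamma^2/100$. Set $\alpha=\gamma/20$, so that $4\rho_*/(1-\alpha)\le1-\gamma/4$.

Let $\hat L$ minimize $\ell$ on the compact convex set $\{L\in\mathcal L:\|L-L_*\|_*\le\alpha\}$, and put $\Delta=\hat L-L_*$. First-order optimality, (14) and (2) give

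$$0\ge\langle\nabla\ell(\hat L),\Delta\rangle\ge\frac{\gamma\|\Delta\|_*^2}{4(1+\alpha)}-\eta\|\Delta\|_* .$$

Thus $\|\Delta\|_*\le5\eta/\gamma<\alpha$. The norm constraint is inactive, so $\hat L$ is a local minimizer of $\ell$ on $\mathcal L$ and is stationary. By (15),

$$4\rho(\hat L)\le(1+7\alpha)(1-\gamma/2)\le1-\gamma/8 .$$

Theorem 1 now identifies $\hat L$ as the output. The three bounds in (16) follow, in order, from (2), from $|\mathbf e_i^\top\Delta\mathbf e_j|\le\sqrt{D_iD_j}\,\|\Delta\|_*$, and from (13) with (2). ∎

### 3.5. Some discussions

(1) For fixed $\delta<1/4$ and $q=\ln d$, the loss is $O(d^2/T)$ on every graph. This order is optimal for large $T$ even with complete data. Indeed, the model has $d(d-1)/2$ parameters and $J$ is locally twice the Fisher quadratic form. The local asymptotic minimax theorem [27, Theorem 8.11] then gives worst-case risk at least $(1-o(1))d(d-1)/T$. When $s(L_*)=O(d)$, the same program attains $O(d\ln d/T)$ without a sparsity penalty.

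(2) If every edge has $w_{ij}\ge\kappa\sqrt{D_iD_j}$, then thresholding $\hat w_{ij}/(\hat D_i\hat D_j)^{1/2}$ at $\kappa/2$ recovers the edge set once the right side of (16) is a small multiple of $\kappa^2$. The last term in (16) compares the recovered signals with the optimal reconstruction by an observer who knows the graph.

(3) Theorem 1 certifies the output of ordinary EM. On the event of Theorem 2, an EM fixed point equals $\hat L$ exactly when its hidden energy ratio is at most $1/4$. This concerns the M step that retains $\ln\det L$, which [7] replaces by a degree barrier.

(4) Assumption 3 excludes rules that remove an entry with certainty for some signal values. These are covered by a condition visible in the mask. If the mechanism is MAR and no node is missing in more than $4\%$ of the signals, Theorem 2 holds with $\delta$ replaced by $0.243$, without Assumption 3. Appendix A gives the proof.

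## 4. Graph learning above the critical ratio

The factor $4$ in Section 3 has two sources: an edge has two endpoints, and the sufficient statistics are quadratic. We build two graphs for which both losses occur. They differ in the sign of a correlation between two statistics $u$ and $v$. Hiding a quarter of the nodes removes nearly all information about one statistic. The mechanism then reveals further entries until the remaining information cancels.

### 4.1. Model construction

Let $k=\lfloor((d-1)/8)^{1/33}\rfloor$ be large, and let $n=4k^{10}$. We have not optimized the exponents.

A *gadget* has two sides $U,V$ of $n$ nodes each. Each side consists of $k^3$ *ladders*. Each ladder has levels $l=0,\dots,k-1$, and each level has $k^6$ *cells*. A cell consists of two pairs of *twins*. At level $l$, the two nodes of each twin pair have labels $a_i=2^{-l}$ and $a_i=-2^{-l}$. Color each cell with two colors so that twins have different colors and the two nodes of one color have opposite labels.

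The graphs $L_+$ and $L_-$ consist of a root and $k^{23}$ gadgets, with these weights inside each gadget:

- weight $n^2$ between twins;
- weight $3n$ between each node and the root;
- weight $1\pm a_ia_j$ between $i\in U$ and $j\in V$.

Any remaining nodes are unit-weight leaves of the root. The root and these leaves are always observed. The edge sets differ at level $0$, and all nonzero weights lie in $[1/2,d]$.

Put $y_i=x[i]-x[\text{root}]$. In these coordinates the gadgets and leaves are independent. Within a gadget, let

$$S_U=\sum_{i\in U}y_i,\qquad S_V=\sum_{i\in V}y_i,\qquad u=\sum_{i\in U}a_iy_i,\qquad v=\sum_{i\in V}a_iy_i .$$

Labels sum to zero on each side, so the edges between $U$ and $V$ have energy $n\|y\|^2-2S_US_V\mp2uv$. The gadget therefore has law $\nu_\pm=f_\pm\nu_0$, where

$$\nu_0\propto\exp\Big(-2n\|y\|^2-\frac{n^2}2\sum_{\text{twins }\{i,j\}}(y_i-y_j)^2\Big),\qquad f_\pm=\frac{e^{S_US_V\pm uv}}{z_0}.$$

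Under $\nu_0$, different twin pairs are independent. The coefficient vectors of $S_U,S_V,u,v$ are orthogonal eigenvectors of its precision matrix. These four variables are thus independent, with variances $1/4,1/4,\theta,\theta$, where

$$\theta=\frac{\sum_{i\in U}a_i^2}{4n+2n^2}\in\Big[\frac1{3kn},\frac1{2n}\Big].$$

For independent standard normals $g,g'$ and $|\lambda|<1$, we have $\mathbb E e^{\lambda gg'}=(1-\lambda^2)^{-1/2}$. It follows that the normalizer $z_0$ is the same for both signs, and that

$$z_0\ge1,\qquad \mathbb E_0f_\pm^2\le2. \tag{17}$$

### 4.2. Missing mechanisms

Each mechanism acts independently on every gadget of every signal.

**MCAR.** Hide $U$ or $V$, chosen by a fair coin.

**MAR.** Choose a side, a color and a ladder uniformly at random. We describe side $U$, the other case being symmetric. Let $\hat u$ be the conditional mean of $u$ under $\nu_0$ given the values revealed so far, and let $\sigma^2=2/(n^2+4n)$.

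1. Reveal all nodes of the chosen color in $U$.
2. For $l=0,\dots,k-1$, complete the level-$l$ cells of the chosen ladder in a fixed order, one at a time, until $|\hat u|\le k2^{-l-1}\sigma$. The trial *fails* if a level is exhausted before this happens.
3. If the trial succeeds, reveal $V$ and stop.
4. If it fails, reveal the rest of $U$. Compute the fraction $\phi(y_U)$ of all color and ladder choices that would fail on these values. Reveal $V$ if $\phi>6/k$, and otherwise hide it.

**MNAR.** Put $\delta=3/k$. Under $L_\pm$, reveal the whole gadget if $|uv|>\delta/2$. Otherwise reveal it with probability $(1-\delta/2)e^{\mp uv}\in[1-\delta,1]$, and hide it entirely with the remaining probability. This is the density-matching device of realizable contamination [19].

### 4.3. Indistinguishability analysis

The *record* of a gadget consists of its mask, its revealed values $y_i$, and the sums $S_U,S_V$. Appendix B proves the following three lemmas.

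**Lemma 5.** *The TV distance between $\mathcal N(0,L_+^{-1})$ and $\mathcal N(0,L_-^{-1})$ tends to $1$.*

**Lemma 6.** *The second mechanism is MAR and satisfies Assumption 3 with $\delta=1/4+3/k$. Moreover, $\nu_0(\phi>6/k)\le3e^{-2k}$ for large $k$.*

**Lemma 7.** *For each of the three mechanisms, the laws of a record under $\nu_+$ and $\nu_-$ are within $ck2^{-k}$ in TV distance.*

**Theorem 3.** *Consider any of the following classes of mechanisms:*

*(a) MCAR with $\delta=1/2$;*

*(b) MAR with $\delta=1/4+d^{-1/34}$;*

*(c) MNAR with $\delta=d^{-1/34}$.*

*The class contains mechanisms for $L_+$ and $L_-$, identical in cases (a) and (b), such that every estimator $\tilde L$ based on $T\le\exp(d^{1/34})$ signals satisfies*

$$\max_{\pm}\ \Pr\nolimits_\pm\big(J(\tilde L,L_\pm)>1\big)\ge\frac12-o(1)\qquad(d\to\infty).$$

*The same bound holds for the probability of returning a wrong edge set.*

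**Proof.** For large $d$, we have $3/k\le d^{-1/34}$ and $T\le2^{k/2}$. The mechanisms of Section 4.2 therefore belong to the stated classes.

Since $x[i]=y_i-d^{-1}\sum_jy_j$, the observed data are a function of the records and the leaf values. The leaf values have the same law under both graphs. By Lemma 7 and independence, the two laws of the observed data are within $cTk^{24}2^{-k}=o(1)$ in TV distance. Every test between them thus has worst-case error at least $1/2-o(1)$.

An estimate of the edge set gives such a test. So does $\tilde L$, because no Laplacian is within loss $1$ of both graphs. Otherwise the two signal laws would be within $2/\sqrt8<1$ in TV distance, contrary to Lemma 5. ∎

Call $\delta$ *admissible* for a class of mechanisms if some estimator achieves $J\le\varepsilon$ with probability at least $2/3$ from $\operatorname{poly}(d,1/\varepsilon)$ signals, for all connected graphs and all mechanisms of the class that satisfy Assumption 3.

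**Corollary 1.** *The supremum of the admissible ratios is $1/2$ for MCAR, $1/4$ for MAR, and $0$ for MNAR.*

**Proof.** By Theorems 2 and 3, it remains only to treat MCAR with $\delta<1/2$. We follow the complete-data argument of [11,22].

Let $\tilde R_e$ be the average of $(b_e^\top x_t)^2$ over the signals in which both ends of $e$ are observed. Given the earlier masks, this happens with probability at least $1-2\delta$, and the masks are independent of $X$. For $T\ge c\ln d/(1-2\delta)$, Chernoff bounds show that with probability at least $2/3$,

$$|\tilde R_e/R_e(L_*)-1|\le\tau\le\tfrac12\ \text{ for all }e,\qquad \tau=O\Big(\sqrt{\frac{\ln d}{(1-2\delta)T}}\Big).$$

Let $\tilde L$ minimize $\sum_ew_e\tilde R_e-\ln\det L$ on $\mathcal L$. Optimality gives $R_e(\tilde L)\le\tilde R_e$ and $\sum_e\tilde w_e\tilde R_e=r$. Hence

$$J(\tilde L,L_*)\le\frac r{1-\tau}+(1+\tau)r-2r\le3\tau r .\qquad∎$$

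## 5. Conclusion

The three classes of missing mechanisms have different critical ratios for graph learning. Under MAR, the statistical and computational thresholds coincide at $1/4$. Below it, one convex program learns every graph at the complete-data order. Above it, no polynomial number of signals suffices in the worst case.

We assumed a known mean, and we did not settle the endpoint $\delta=1/4$. The computed point is an accurate local maximizer of the likelihood, but we have not shown that it is the global one. The SDP has $O((T+d)d^2)$ variables and has not been tested numerically. Reaching the same threshold with the cheap online updates sought in [7] remains open.

## Appendix A. Proofs of Lemmas 1–4

**Proof of Lemma 1.** By (3), $\Xi_tLP_t=P_t$ and $(I-P_t)\Xi_t(I-P_t)=o_to_t^\top$. Together with (3), this gives (6)–(7). Also $\xi_t^\top L\xi_t=o_t^\top(L-LC_tL)o_t$ and $\langle L,C_t\rangle=h_t$, so $E_t=\langle L,\Xi_t\rangle$.

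For any $z\in\mathbb H$, adding an element of $\mathbb H_t$ does not change the difference across an edge with both ends observed. Therefore

$$z^\top(L-LC_tL)z=\min_{x\in z+\mathbb H_t}x^\top Lx\ge\sum_{e\cap M_t=\emptyset}w_e(b_e^\top z)^2 .$$

Thus $LC_tL\preceq\sum_{i\in M_t}L_i$. Moreover $\sum_iL_i=2L$. Multiplying on both sides by $L^{-1}$ and applying the order-preserving map $\Lambda_L$ gives (8). Applying $\Lambda_L$ to (5) gives the claim about (9), and (4) gives (10). ∎

**Proof of Lemma 2.** Drop the index $t$. Since $Y^{11}=PY^{11}$ and $\hat Z^{22}P=\hat LP$, we have $\operatorname{tr}(Y^{11}\hat Z^{22})=\langle\hat L,Y^{11}\rangle$. Similarly,

$$\operatorname{tr}(Y^{12}\hat Z^{12})=\operatorname{tr}(\hat Z^{12}PY^{12})=\operatorname{tr}(Y^{12}P)=h .$$

The symmetric matrix $L-Y^{22}$ annihilates $P$. Hence (7) gives $\langle L-Y^{22},\hat Z^{11}\rangle=E-h$. These three facts yield

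$$Y\diamond\hat Z=\langle\hat L,Y^{11}\rangle+\langle L,\hat Z^{11}\rangle-E-h .$$

The same formula holds with the two points exchanged. The first two trace computations also apply with $\hat Y$ in place of $\hat Z$, and give

$$Y\diamond\hat Y=\langle\hat L,Y^{11}\rangle+\langle L,\hat Y^{11}\rangle-2h .$$

Adding the first two formulas and subtracting the third proves (11). ∎

**Proof of Lemma 3.** Use the lifts of $L$ and $L_*$, marking the latter by stars. Expansion shows that $\Lambda_L(A)\diamond\Lambda_{L_*}(B)=\operatorname{tr}(A\Delta B\Delta)$ for symmetric $A,B$. Since $v_t\in\mathbb H_t$ and $P_tL\xi_t=P_tL_*\xi_t^*=0$,

$$v_t=-C_t\Delta\xi_t^*=-C_t^*\Delta\xi_t .$$

With $\beta_t=Y_t\diamond Y_t^*\ge0$, it follows from (3) that

$$A_t:=Y_t\diamond Z_t^*=v_t^\top Lv_t+\beta_t,\qquad Y_t^*\diamond Z_t=v_t^\top L_*v_t+\beta_t .$$

As in (12), Lemma 1 gives $\frac1T\sum_tA_t\le\rho_*\sum_iG_i\diamond\Gamma^*=2\rho_*J$. This proves (13).

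Lemma 2 and (2) give

$$\langle\Delta,\Xi_t^*-\Xi_t\rangle=A_t+v_t^\top L_*v_t\le\frac{2A_t}{1-\alpha}.$$

The left side of (14) equals $J-\frac1T\sum_t\langle\Delta,\Xi_t^*-\Xi_t\rangle$, so (14) follows.

For (15), take $z$ with $z^\top L^{-1}z=1$. Then $z^\top L_*^{-1}z\le1+\alpha$ and $(z^\top v_t)^2\le v_t^\top Lv_t$. Also $C_t\preceq C_t^*/(1-\alpha)$. Minkowski's inequality, (13) and (2) yield

$$\Big(\frac1T\sum_{t:\,i\in M_t}z^\top\Xi_tz\Big)^{1/2}\le\sqrt{\rho_*\frac{1+\alpha}{1-\alpha}}+\sqrt{\frac{2\rho_*\alpha^2}{1-\alpha}}\le(1+3\alpha)\sqrt{\rho_*}.\qquad∎$$

**Proof of Lemma 4.** Let $\mathcal O=(M,X_o)$. Under MAR, the factor $p(M\mid X)$ cancels from the conditional law of $X$ given $\mathcal O$. Therefore

$$\Xi_t(L_*)=\mathbb E[x_tx_t^\top\mid\mathcal O]. \tag{A.1}$$

*Complete-data bounds.* The vectors $g_t=L_*^{1/2}x_t$ are standard normal on $\mathbb H$. With $R_e=R_e(L_*)$, define

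$$F_1=\Big(\max_i\Big\|\frac1T\sum_{t:\,i\in M_t}g_tg_t^\top\Big\|-\delta\Big)_+,\qquad F_2=\Big\|\frac1T\sum_tg_tg_t^\top-I\Big\|,$$

$$F_3=\max_e\Big|\frac1T\sum_t\frac{(b_e^\top x_t)^2}{R_e}-1\Big| .$$

Fix $i$, and let $p_t\le\delta$ be the conditional probability in Assumption 3. Set $\chi_t=1$ if $i\in M_t$. Otherwise set $\chi_t=1$ with probability $(\delta-p_t)/(1-p_t)$ using a fresh coin, and $\chi_t=0$ with the remaining probability. The $\chi_t$ are independent Bernoulli$(\delta)$ variables, independent of $X$, and $\sum_{t:\,i\in M_t}g_tg_t^\top\preceq\sum_t\chi_tg_tg_t^\top$.

For a unit vector $z$, both $\chi_t(z^\top g_t)^2$ and $(z^\top g_t)^2$ are subexponential with an absolute constant. Put $\psi(p)=\sqrt{p/T}+p/T$. Apply Bernstein's inequality with a union bound over nodes, pairs, or a $1/4$-net of the sphere [28, Sections 2.8 and 4.6]. For every $\lambda\ge0$, each of

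$$F_1\le c\psi(d+\lambda),\qquad F_2\le c\psi(d+\lambda),\qquad F_3\le c\psi(\ln d+\lambda)$$

then holds with probability at least $1-2e^{-\lambda}$.

*Transfer to the observed data.* Integrating these tails bounds the $L^q$ norms of $F_1,F_2$ by $c\sqrt{(d+q)/T}$, and that of $F_3$ by $c\sqrt{q/T}$. Conditional expectation contracts $L^q$. By Markov's inequality, the variables $\bar F_j=\mathbb E[F_j\mid\mathcal O]$ obey the same bounds, up to a constant factor, with probability at least $1-3e^{-q}$. By (A.1) and convexity,

$$\rho_*\le\delta+\bar F_1,\qquad \|L_*^{1/2}\nabla\ell(L_*)L_*^{1/2}\|\le\bar F_2,\qquad |b_e^\top\nabla\ell(L_*)b_e|\le\bar F_3R_e .$$

The first inequality is the claim about $\rho_*$. For $\Delta=L-L_*=\sum_e\omega_eb_eb_e^\top$, the other two give

$$|\langle\nabla\ell(L_*),\Delta\rangle|\le\min\Big\{\sqrt r\,\bar F_2\|\Delta\|_*,\ \ \bar F_3\sum_e|\omega_e|R_e\Big\}.$$

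*The sparse bound.* Outside the true edge set $\mathcal E$, we have $\omega_e\ge0$. Hence

$$\sum_e|\omega_e|R_e\le\langle\Delta,L_*^{-1}\rangle+2\sum_{e\in\mathcal E}|\omega_e|R_e\le\sqrt r\,\|\Delta\|_*+2\Big(s(L_*)\sum_{i<j}\frac{\omega_{ij}^2}{D_iD_j}\Big)^{1/2}.$$

As $d\times d$ matrices, $L_*\preceq2D$ with $D=\operatorname{diag}(D_i)$. The last sum is therefore at most $\frac12\|D^{-1/2}\Delta D^{-1/2}\|_{\rm F}^2\le2\|\Delta\|_*^2$. Since $s(L_*)\ge r$, we obtain $\sum_e|\omega_e|R_e\le4\sqrt{s(L_*)}\,\|\Delta\|_*$, which completes the proof. ∎

**Proof of discussion (4).** Assumption 3 was used only to bound $F_1$. If node $i$ is missing at most $0.04T$ times, then for every unit $z$,

$$\frac1T\sum_{t:\,i\in M_t}(z^\top g_t)^2\le0.16+\frac1T\sum_t\big((z^\top g_t)^2-4\big)_+ .$$

The summands on the right are independent and subexponential, with mean $0.0794\ldots<0.08$. The norm of a PSD matrix is at most $1/0.99$ times the maximum of its quadratic form on a $1/200$-net. Since $0.24/0.99<0.243$, Bernstein's inequality gives the same tail bound for $F_1$ with $\delta=0.243$. ∎

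## Appendix B. Proofs of Lemmas 5–7

**Proof of Lemma 5.** Under $\nu_\pm$, the variable $uv/\theta$ has mean $\pm\theta/(1-\theta^2)$ and variance $(1+\theta^2)/(1-\theta^2)^2\le2$. By Chebyshev's inequality, the sign of its sum over the $k^{23}$ gadgets identifies the graph with error probability at most $2/(k^{23}\theta^2)\le288/k$. ∎

**Proof of Lemma 6.** Every decision uses only the coins and differences between entries already revealed. For fixed coins, the event that a given mask is produced is therefore determined by the entries this mask reveals. So the mechanism is MAR.

Fix any signal and a node $i\in U$. If side $U$ is chosen, $i$ can be missing only if its color is not chosen. This contributes at most $1/4$. If side $V$ is chosen, $i$ is missing only if the trial fails and $\phi(y_V)\le6/k$. This contributes at most $\frac12\cdot\frac6k$. Nodes of $V$ are symmetric, which proves the bound on $\delta$.

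Now work under $\nu_0$ and fix a color. Given the value $y$ of its twin, a node is normal with mean $ny/(n+4)$ and variance $\sigma^2/2$. After step 1,

$$\hat u=\frac4{n+4}\sum_{i\text{ revealed}}a_iy_i .$$

The $n/2$ terms are independent, each with variance at most $1/(4n)$. Thus $\operatorname{Var}\hat u\le\sigma^2$, and $|\hat u|\le k\sigma$ except with probability $2e^{-k^2/2}$. Condition on revealed values for which this holds.

Completing a level-$l$ cell adds an independent $\mathcal N(0,4^{-l}\sigma^2)$ increment to $\hat u$. In units of $2^{-l}\sigma$, level $l$ is thus a standard Gaussian walk that starts in $[-k,k]$ and has $k^6$ steps to reach $[-k/2,k/2]$.

Embed this walk in Brownian motion. By the reflection principle, the motion misses zero up to time $k^6$ with probability at most $k^{-2}$. At the first integer time at or after hitting zero, it is centered with variance at most $1$. It then lies outside $[-k/2,k/2]$ with probability at most $4k^{-2}$. Summing over the $k$ levels, a ladder fails with probability at most $5/k$.

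The $k^3$ ladders are conditionally independent. By Hoeffding's inequality, more than a fraction $6/k$ of them fail with probability at most $e^{-2k}$. A union bound over the two colors gives

$$\nu_0(\phi>6/k)\le2\big(2e^{-k^2/2}+e^{-2k}\big)\le3e^{-2k}.\qquad∎$$

**Proof of Lemma 7.** For MCAR and MAR, let $\mathcal R$ be the record together with the coins. The mechanism is the same under $\nu_0$ and $\nu_\pm$, so the law of $\mathcal R$ has density $\mathbb E_0[f_\pm\mid\mathcal R]$ relative to its law under $\nu_0$. The required TV distance is at most

$$\frac12\,\mathbb E_0\big|\mathbb E_0[f_+-f_-\mid\mathcal R]\big|=\frac1{z_0}\mathbb E_0\Big[e^{S_US_V}\big|\mathbb E_0[\sinh(uv)\mid\mathcal R]\big|\Big]. \tag{B.1}$$

Because the mask is decided by revealed values, conditioning on it does not change the conditional law of the hidden values. By symmetry, suppose that $U$ is examined first. There are three outcomes.

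*The side $V$ is hidden.* Then $u$ is known. The variable $v$ is symmetric and independent of the coins, $y_U$ and $S_V$. The contribution to (B.1) is zero. This also settles MCAR.

*The trial succeeds.* Then $v$ is known. Given the revealed values, the hidden nodes of $U$ are independent Gaussians of equal variance. Their labels sum to zero, since each incomplete cell hides two opposite labels. Hence $u$ is conditionally independent of $S_U$. Given $\mathcal R$, it has law $\mathcal N(\hat u,\omega^2)$, with $\omega^2\le\theta$ and $|\hat u|\le k2^{-k}\le1$. Thus

$$\big|\mathbb E_0[\sinh(uv)\mid\mathcal R]\big|=|\sinh(\hat uv)|\,e^{\omega^2v^2/2}\le k2^{-k}|v|\,e^{|v|+\theta v^2/2}.$$

Since $v\sim\mathcal N(0,\theta)$ is independent of $S_U,S_V$ and $\theta\le1/8$, the contribution is at most $ck2^{-k}$.

*The trial fails and $\phi>6/k$.* By Cauchy–Schwarz, (17) and Lemma 6, the contribution is at most $\sqrt6\,e^{-k}$.

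For MNAR, consider the part of each record law that arises from the event $|uv|\le\delta/2$. When the gadget is revealed, its subprobability density relative to $\nu_0$ is $(1-\delta/2)e^{S_US_V}/z_0$ for both signs. When it is hidden, only $(S_U,S_V)$ is recorded, with relative density

$$z_0^{-1}e^{S_US_V}\,\mathbb E_0\big[(e^{\pm uv}-1+\delta/2)\,\mathbf 1\{|uv|\le\delta/2\}\big].$$

By symmetry, this too is the same for both signs. The TV distance is therefore at most

$$\nu_\pm(|uv|>\delta/2)\le\sqrt{2\,\nu_0(u^2+v^2>\delta)}\le\sqrt2\,e^{-\delta n/2}\le ck2^{-k}.\qquad∎$$
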